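# A Short Proof That ReLU Networks of Width $d+\mathcal O(1)$ Achieve the Optimal Approximation Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Chen (2024) proved that ReLU networks of width $\max\{d+1,5\}$ and depth $\mathcal O(L)$ approximate every continuous function $f$ on $[0,1]^d$ with $L^p$ error $\mathcal O(\omega_f(L^{-2/d}))$. By a second construction, they obtained the uniform error $\mathcal O(\omega_f(L^{-2/(d+1)}))$ at width $d+11$. We give a short, self-contained proof of both statements, including their constants, from one construction. Bit extraction is replaced by the observation that sums along one orbit of a tent map can follow any Lipschitz sequence. The uniform estimate then comes from a maximum of minima of shifted copies of the same network. The argument also improves the uniform result to the optimal rate $\mathcal O(\omega_f(L^{-2/d}))$ at width $d+7$.

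## 1. Introduction and Main Results

Two facts limit what a narrow ReLU network can do. Uniform approximation of all continuous functions of $d$ variables requires width $d+1$ (Hanin & Sellke, 2017). At any fixed width, the worst-case error of depth-$L$ networks on Lipschitz functions is at least of order $L^{-2/d}$ (Yarotsky, 2018; Siegel, 2023). Liu and Chen (2024) showed that one network can come close to both limits. Table 1 lists the relevant bounds.

*Table 1. Rates for Lipschitz functions on $[0,1]^d$ at depth $\mathcal O(L)$.*

| Reference | Norm | Width | Rate |
|---|---|---|---|
| Hanin & Sellke (2017) | uniform | $d+1$ | $L^{-1/d}$ |
| Yarotsky (2018) | uniform | $2d+10$ | $L^{-2/d}$ |
| Siegel (2023) | $L^p$, uniform | $25d+31$ | $L^{-2/d}$ |
| Liu & Chen (2024) | $L^p$ | $\max\{d+1,5\}$ | $L^{-2/d}$ |
| Liu & Chen (2024) | uniform | $d+11$ | $L^{-2/(d+1)}$ |
| Theorem 1.1(i) | $L^p$ | $\max\{d+1,5\}$ | $L^{-2/d}$ |
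| Theorem 1.1(ii) | uniform | $d+7$ | $L^{-2/d}$ |

**Motivation: why another proof.** Liu and Chen treat the two norms by unrelated methods. Their $L^p$ proof combines max-min strings, a two-level step network, an interpolation result of Shen et al. (2019), and a chain of ternary bit-extraction lemmas. Their uniform proof rearranges Yarotsky's two-scale simplicial construction channel by channel, and refers to his paper for its analysis. Our aim is a proof that can be checked in a few pages without consulting another paper.

### 1.1. Main Results and Contributions

Write $Q=[0,1]^d$ and $\omega_f(r)=\sup\{|f(\mathbf x)-f(\mathbf z)|:\mathbf x,\mathbf z\in Q,\ \|\mathbf x-\mathbf z\|_2\le r\}$. The depth of a network is its number of hidden layers, and its width is the largest size of a hidden layer.

**Theorem 1.1.** *Let $d,L\in\mathbb N^+$, $f\in C(Q)$ and $p\in[1,\infty]$. There is a ReLU network $\rho$ with*
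$$\|f-\rho\|_{L^p(Q)}\le 4\sqrt d\,\omega_f(L^{-2/d})$$
*that has*

*(i) width $\max\{d+1,5\}$ and depth at most $24L$, if $p<\infty$;*

*(ii) width $d+7$ and depth at most $24(d+1)^2L$, if $p=\infty$.*

Parts (i) and (ii) are proved in Appendices B and C. The contributions are as follows.

▷ We recover Theorem 1.1 of Liu and Chen for every $d$ and $L$. Its part (i) allows the same width, depth $25L+7d+4$ and the constant $7\sqrt d$, so it follows at once. Its part (ii) allows width $d+11$, depth $6d3^dL$ and error $3^d(3d+1)(6d^{3/2}+1)\,\omega_f(L^{-2/(d+1)})$. It follows by changing $L$ (Corollary 3.2).

▷ The proof does not quantize function values, extract digits, multiply by bits or triangulate the cube. The step responsible for the exponent $2/d$ is a greedy choice of signs (Lemma 3.5).

▷ We also recover their vector-valued Theorem 3.1 on every convex compact domain. That theorem is stated for all compact domains, but in this generality it is false. Appendix D proves a corrected version and gives a counterexample to the original.

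## 2. Related Work

### 2.1. Minimum Width

The least width needed for universality was studied by Hanin and Sellke (2017), Kidger and Lyons (2020) and Park et al. (2021), among others. Recently, Hernandez and Zuazua (2026) obtained the $L^p$ rate $L^{-1/d}$ for $W^{1,p}$ functions at width $d+1$, with explicit bounds on the weights.

**Approaches.** Narrow constructions commonly use neurons as registers and compress the input into a scalar address. We use both devices. Our programs evaluate one ReLU at a time, like the residual networks of Lin and Jegelka (2018). Our address is a variant of that of Shen et al. (2019), also used by Liu and Chen, which leaves a gap between consecutive rows of the grid. We fill the gaps with the infimum formula of McShane (1934).

### 2.2. Approximation Rate

Yarotsky (2018) first reached the rate $L^{-2/d}$, using the bit extraction of Bartlett et al. (1998). Extensions include Shen et al. (2019), Lu et al. (2021) and Siegel (2023). Nagler (2026) proves optimal rates with bounded weights and simplifies the standard components. His proof also extracts digits, and his theorem does not give width $d+\mathcal O(1)$. We know of no earlier proof of the theorem of Liu and Chen besides their own.

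**Approaches.** We keep the plan common to these works: look up one of $\mathcal O(L)$ real numbers, then unpack it in $\mathcal O(L)$ layers. What changes is the unpacking. Iterated tent maps appear in Telgarsky (2016), and weighted sums of their iterates in Yarotsky (2017). Storing data in a Cantor set goes back to Siegelmann and Sontag (1995). Our sign rule is that of first-order sigma-delta quantization (see Daubechies & DeVore, 2003), which Güntürk and Li (2021) used for networks with one-bit weights. We have not seen it applied to the inverse branches of a tent map for this purpose.

For uniform estimates, Lu et al. (2021), Siegel (2023) and Nagler (2026) take medians of several approximants. Diagonally shifted grids, in which each coordinate spoils at most one shift, go back to Kolmogorov (1957). We replace the median by a maximum of minima, which needs only two registers. This is the series-parallel redundancy familiar from relay circuits (Moore & Shannon, 1956).

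## 3. Theoretical Results and Proof Ideas

For a mapping $\boldsymbol f=(f_1,\dots,f_v)$, put $\omega_{\boldsymbol f}=\max_a\omega_{f_a}$, and let $\|\boldsymbol f\|_{L^p}$ be the $\ell^p$ norm of $(\|f_a\|_{L^p})_{a\le v}$. Theorem 1.1 is the case $v=1$ of the following result.

**Theorem 3.1.** *Let $d,v,L\in\mathbb N^+$, $\boldsymbol f\in C(Q;\mathbb R^v)$ and $p\in[1,\infty]$. There is a ReLU network $\boldsymbol\rho$ with*
$$\|\boldsymbol f-\boldsymbol\rho\|_{L^p(Q)}\le4\sqrt d\,v^{1/p}\,\omega_{\boldsymbol f}(L^{-2/d})$$
*that has*

*(i) width $\max\{d+1,v+4\}$ and depth at most $(4+20v)L$, if $p<\infty$;*

*(ii) width $d+v+6$ and depth at most $24v(d+1)^2L$, if $p=\infty$.*

The next statement puts this in the form used by Liu and Chen. Here $\omega^{\mathcal X}_{\boldsymbol f}$ denotes the modulus of continuity over a set $\mathcal X$.

**Corollary 3.2.** *Let $\mathcal X\subset\mathbb R^d$ be compact with $\ell^\infty$ diameter $D$, and let $\boldsymbol f\in C(\mathcal X;\mathbb R^v)$. Let $\omega\ge\omega^{\mathcal X}_{\boldsymbol f}$ be nondecreasing and subadditive, with $\omega(r)\to0$ as $r\to0$. If $\mathcal X$ is convex, one may take $\omega=\omega^{\mathcal X}_{\boldsymbol f}$. For every $L\in\mathbb N^+$:*

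*(i) for $1\le p<\infty$, width $\max\{d+1,v+4\}$ and depth $(4+20v)L$ suffice for $L^p(\mathcal X)$ error at most $4\sqrt d\,D^{d/p}v^{1/p}\,\omega(DL^{-2/d})$;*

*(ii) width $d+v+6$ and depth $6dv3^dL$ suffice for uniform error at most $48\sqrt d\,\omega(DL^{-2/(d+1)})$.*

Since $48\sqrt d\le3^d(3d+1)(6d^{3/2}+1)$, no width, depth or constant here exceeds its counterpart in their Theorems 1.1 and 3.1.

### 3.1. Proof Ideas: $L^p$ Norm

We describe networks as programs that act on real registers. Affine operations are free, and a *step* evaluates one ReLU $\sigma(u)=\max\{u,0\}$. A program with $m$ registers and $N$ steps gives a network of width $m+1$ and depth $N$ (Lemma A.1).

**Step 1. Reduction to one variable.** Let $K=\lfloor L^{2/d}\rfloor$ and $H(u)=\mathbb 1_{\{u\ge0\}}$. Cut $Q$ into $K^{d-1}$ rods parallel to the first axis. The address
$$\tau(\mathbf x)=8K\Big(x_1+2\sum_{i=2}^dK^{i-2}\sum_{k=1}^{K-1}H(8Kx_i-8k)\Big)\tag{1}$$
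lays the rods on a line, with gaps as long as the rods. After scaling, the target is nearly a Lipschitz function of the address.

**Proposition 3.3.** *If $f\in C(Q)$ and $\omega_f(\sqrt d/K)\le8$, there is a $1$-Lipschitz function $g:\mathbb R\to\mathbb R$ with $|f-g\circ\tau|\le4$ on $Q$.*

**Step 2. Approximation in one variable.** For $0<\delta<1$, let $E_\delta=\bigcup_{k\in\mathbb Z}(k-\delta,k)$. Outside this small set, $\mathcal O(n)$ steps suffice for an interval of length $n^2$.

**Proposition 3.4.** *Let $g:\mathbb R\to\mathbb R$ be $1$-Lipschitz and $n\in\mathbb N^+$. For each $\delta\in(0,1)$, there is a program with registers $t,b,w,y$ and $5n-2$ steps that preserves its input $t$ and writes into $y$ a value $G_\delta(t)$ with*
$$|G_\delta(t)-g(t)|\le4\qquad\text{for }t\in[0,n^2)\setminus E_\delta.$$
*Moreover, $G_\delta$ is bounded on $[0,n^2]$ independently of $\delta$.*

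The program looks up one number for the block of length $n$ that contains $t$. It then sums part of the orbit of this number under the inverted tent map
$$T(w)=3|w|-6=6\sigma(w)-3w-6.$$
The following lemma supplies the number.

**Lemma 3.5.** *For every $1$-Lipschitz $h:[0,n]\to\mathbb R$, there are $w_0,\dots,w_n\in[-3,3]$ with $w_{j+1}=T(w_j)$ such that*
$$S_i:=h(n)+\sum_{j=i}^{n-1}w_j\quad\text{satisfies}\quad|S_i-h(i)|\le3\qquad(0\le i\le n).$$

**Step 3. Composition.** We replace $H$ in (1) by a steep ramp and compose with $G_\delta$, taking $n=4L$. The error is at most $8$ outside a set of measure at most $d\delta$, and it stays bounded on that set. A small $\delta$ gives the $L^p$ estimate.

### 3.2. Proof Ideas: Uniform Norm

We evaluate the same approximant at $(d+1)^2$ points near $\mathbf x$, spaced along a diagonal. At most $d$ of the values are unreliable. Arrange all the values in a square array. Every row contains a reliable value, and some row contains only reliable values. Hence the largest of the row minima is accurate.

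### 3.3. Optimality

For every fixed width and every $p\in[1,\infty]$, the worst-case $L^p$ error of depth-$L$ networks over $1$-Lipschitz functions is at least $cL^{-2/d}$, with $c>0$ independent of $L$ (Siegel, 2023, Theorem 3). The exponent in Theorem 1.1 is therefore sharp in both parts. This known bound is not used in our proofs.

## 4. Concluding Remarks and Discussion

**Source of the simplification.** Bit extraction rounds the increments of the target to digits, recovers each digit exactly, and adds the digits. Only the partial sums matter, however, and they may carry a bounded error. We can therefore add the orbit points themselves. The information is still stored in weights of high precision, as in the earlier proofs.

**The remaining width.** For the uniform norm, width $d+7$ exceeds the universality threshold by six. Our argument does not decide whether width $d+1$ achieves the optimal uniform rate.

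## A. Preliminaries and Notations

### A.1. Notations

On a convex domain, subdividing a segment shows that the modulus of continuity is subadditive. In particular,
$$\omega_{\boldsymbol f}(\lambda r)\le\lceil\lambda\rceil\,\omega_{\boldsymbol f}(r)\qquad(\lambda>0).\tag{2}$$
The ramp
$$H_\delta(u)=\big(\sigma(u+\delta)-\sigma(u)\big)/\delta$$
takes values in $[0,1]$ and equals $H(u)$ unless $-\delta<u<0$.

### A.2. Register Programs

A program with $m$ registers has a state $\mathbf z\in\mathbb R^m$, initially an affine function of the input. A step is an update $\mathbf z\leftarrow A(\mathbf z,\sigma(\ell(\mathbf z)))$, where $A:\mathbb R^{m+1}\to\mathbb R^m$ and $\ell:\mathbb R^m\to\mathbb R$ are affine. The output is an affine function of the last state. Affine updates, such as copying or resetting a register, are absorbed into the adjacent maps and cost no step.

**Lemma A.1.** *On $Q$, a program with $m$ registers and $N$ steps agrees with a ReLU network of width $m+1$ and depth $N$.*

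*Proof.* Every state is a continuous function of the input, so all registers stay above some constant $-C$. For each step, with $\mathbf z$ the state before it, use the hidden layer
$$\big(\sigma(\mathbf z+C\mathbf 1),\ \sigma(\ell(\mathbf z))\big)=\big(\mathbf z+C\mathbf 1,\ \sigma(\ell(\mathbf z))\big).$$
The next state is an affine function of this layer. □

## B. Proof of (i) of Theorems 1.1 and 3.1

We first deduce the theorem from Propositions 3.3 and 3.4, which are proved below.

Put $\varepsilon=\omega_{\boldsymbol f}(\sqrt d/K)$. Since $K\ge L^{2/d}/2$, inequality (2) gives $\varepsilon\le3\sqrt d\,\omega_{\boldsymbol f}(L^{-2/d})$. If $\varepsilon=0$, then $\boldsymbol f$ is constant and there is nothing to prove. Otherwise, scale $\boldsymbol f$ so that $\varepsilon=8$. Then $4\sqrt d\,\omega_{\boldsymbol f}(L^{-2/d})\ge32/3$, so **it suffices to approximate each component with error at most $9$**.

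Let $n=4L$, and let $\tau_\delta$ be (1) with $H_\delta$ in place of $H$. Its double sum lies in $[0,K^{d-1}-1]$, so $0\le\tau_\delta<16K^d\le n^2$. Computing $\tau_\delta$ term by term takes
$$2(d-1)(K-1)\le4(L-1)\tag{3}$$
steps. Inequality (3) is trivial for $d=1$, and for $d\ge2$ it follows from $L^{2/d}-1\le\frac2d(L-1)$.

Call $\mathbf x\in Q$ *good* if $8Kx_i\notin E_\delta$ for every $i$, and *bad* otherwise. At a good point, $\tau_\delta(\mathbf x)=\tau(\mathbf x)$. This number lies outside $E_\delta$, because it differs from $8Kx_1$ by an integer. For a component $f$ of $\boldsymbol f$, take $g$ from Proposition 3.3 and $G_\delta$ from Proposition 3.4, and set $\phi_\delta=G_\delta\circ\tau_\delta$. Then
$$|f(\mathbf x)-\phi_\delta(\mathbf x)|\le4+4=8\qquad\text{for every good }\mathbf x.\tag{4}$$
The bad points have measure at most $d\delta$, and $|f-\phi_\delta|\le C$ on $Q$ with $C$ independent of $\delta$. Thus, for small $\delta$,
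$$\|f-\phi_\delta\|_{L^p(Q)}^p\le8^p+C^pd\delta\le9^p.$$

It remains to count registers and steps. The double sum does not involve $x_1$, so we accumulate $t=\tau_\delta(\mathbf x)$ in the register of $x_1$. The other input registers are then free. Run Proposition 3.4 once per component, sharing $t,b,w$ and using a new register $y$ each time. This takes $\max\{d,v+3\}$ registers and at most $4(L-1)+v(20L-2)\le(4+20v)L$ steps. Lemma A.1 finishes the proof. □

### B.1. Proof of Proposition 3.3

Let $\mathbf x,\mathbf z\in Q$ and $\lambda=|\tau(\mathbf x)-\tau(\mathbf z)|/8$. The inner sum in (1) equals $\min\{\lfloor Kx_i\rfloor,K-1\}$.

If these integers agree for $\mathbf x$ and $\mathbf z$ at every $i\ge2$, then $K|x_i-z_i|\le1$ for $i\ge2$, and $K|x_1-z_1|=\lambda$. Otherwise the two double sums are distinct integers, by uniqueness of base-$K$ expansions, and so $\lambda\ge K(2-1)=K$. In both cases $K\|\mathbf x-\mathbf z\|_\infty\le\max\{1,\lambda\}$. By (2),
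$$|f(\mathbf x)-f(\mathbf z)|\le8(1+\lambda)=8+|\tau(\mathbf x)-\tau(\mathbf z)|.\tag{5}$$
Define
$$g(t)=4+\inf_{\mathbf z\in Q}\big(f(\mathbf z)+|t-\tau(\mathbf z)|\big).$$
This function is $1$-Lipschitz. At $t=\tau(\mathbf x)$, the infimum is at most $f(\mathbf x)$, by taking $\mathbf z=\mathbf x$, and at least $f(\mathbf x)-8$, by (5). □

### B.2. Proof of Proposition 3.4

*Proof of Lemma 3.5.* We build the orbit backwards, starting from $w_n=0$ and $S_n=h(n)$. Suppose that $|w_{i+1}|\le3$ and $|S_{i+1}-h(i+1)|\le3$. Then $a=S_{i+1}-h(i)$ satisfies $|a|\le4$. The preimages of $w_{i+1}$ under $T$ are $\pm c$, where $c=(w_{i+1}+6)/3\in[1,3]$. Take $w_i=-c$ if $a\ge0$, and $w_i=c$ otherwise. Then
$$|S_i-h(i)|=|a+w_i|=\big||a|-c\big|\le3.\qquad\square$$

*Proof of Proposition 3.4.* For $0\le k<n$, apply the lemma to $h(r)=g(kn+r)$. Let $w^{(k)}$ be the initial point of the resulting orbit, and put
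$$P_k=\big(kn,\ w^{(k)},\ g(kn+n)\big)\in\mathbb R^3.$$
Define
$$\gamma(w,u)=\sigma(w+6u+3)-\sigma(6u+3).$$
This number always lies between $0$ and $w$. For $|w|\le3$, it equals $w$ when $u\ge0$ and equals $0$ when $u\le-1$. The program has two lines.

1. Set $(b,w,y)\leftarrow P_0+\sum_{k=1}^{n-1}(P_k-P_{k-1})\,H_\delta(t-kn)$.
2. For $j=0,\dots,n-1$, set $y\leftarrow y+\gamma(w,\,b+j-t)$ and then $w\leftarrow T(w)$.

They take $2(n-1)$ and $3n$ steps, respectively. The result of line 1 is bounded independently of $\delta$, and line 2 is a continuous map that does not depend on $\delta$. This proves the boundedness claim.

Now let $t=kn+r\notin E_\delta$ with $0\le k<n$ and $0\le r<n$, and put $i=\lfloor r\rfloor$. Line 1 produces $P_k$. In the notation of the lemma for block $k$,
$$G_\delta(t)=h(n)+\sum_{j=0}^{n-1}\gamma(w_j,\,j-r).$$
The terms with $j<i$ vanish, those with $j>i$ equal $w_j$, and the term with $j=i$ lies between $0$ and $w_i$. Hence $G_\delta(t)$ lies between $S_{i+1}$ and $S_i$. Both are within $3+1$ of $h(r)=g(t)$. □

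## C. Proof of (ii) of Theorems 1.1 and 3.1

Keep the normalization and the functions $\phi_\delta$ of Appendix B. Let $M=(d+1)^2$, $0<\delta\le1/M$ and $\eta=\delta/(8K)$. For $\mathbf x\in Q$, the points
$$\mathbf x^{(s)}=(1-M\eta)\,\mathbf x+s\eta\mathbf 1,\qquad s=1,\dots,M,$$
lie in $Q$ and satisfy $\|\mathbf x^{(s)}-\mathbf x\|_\infty\le M\eta$. Choose $\delta$ so small that $\omega_{\boldsymbol f}(\sqrt d\,M\eta)\le1$. By (4), for each component $f$,
$$|\phi_\delta(\mathbf x^{(s)})-f(\mathbf x)|\le9\qquad\text{whenever }\mathbf x^{(s)}\text{ is good}.$$

For fixed $i$, the $M$ numbers $8Kx_i^{(s)}$ have pairwise distances in $[\delta,1-\delta]$. Two points of $E_\delta$ are either less than $\delta$ or more than $1-\delta$ apart. So at most one of these numbers lies in $E_\delta$, and at most $d$ of the points $\mathbf x^{(s)}$ are bad.

Fix a partition of $\{1,\dots,M\}$ into sets $I_0,\dots,I_d$ of size $d+1$, and define
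$$\rho(\mathbf x)=\max_{0\le q\le d}\ \min_{s\in I_q}\ \phi_\delta(\mathbf x^{(s)}).$$
Every $I_q$ indexes some good point, so $\rho(\mathbf x)\le f(\mathbf x)+9$. Some $I_q$ indexes only good points, so $\rho(\mathbf x)\ge f(\mathbf x)-9$.

To compute $\rho$, keep $\mathbf x$ in $d$ registers. The points $\mathbf x^{(s)}$ are affine in $\mathbf x$ and need no storage. Evaluate the numbers $\phi_\delta(\mathbf x^{(s)})$ one after another in four further registers $t,b,w,y$. Use one register for the running minimum, and one per component for the running maximum. Each is initialized by copying and updated in one step, since
$$\min\{a,c\}=a-\sigma(a-c),\qquad\max\{a,c\}=a+\sigma(c-a).$$
There are $d+v+5$ registers. By (3), each of the $vM$ evaluations takes at most $4(L-1)+(20L-2)+2\le24L$ steps, including these updates. Lemma A.1 finishes the proof. □

## D. The Original Constants and Other Domains

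### D.1. Proof of Corollary 3.2

**The cube.** Let $\mathcal X=Q$. Part (i) follows from Theorem 3.1(i). For part (ii) with $L\le5$, the constant $\boldsymbol f(\mathbf 0)$ has error at most
$$\omega_{\boldsymbol f}(\sqrt d)\le\lceil5\sqrt d\rceil\,\omega_{\boldsymbol f}(L^{-2/(d+1)}).$$
For $L\ge6$, apply Theorem 3.1(ii) with $L'=\lfloor L/6\rfloor\ge L/12$. The depth is at most $4v(d+1)^2L\le16vd^2L\le6dv3^dL$. Also,
$$(L')^{-2/d}\le(L')^{-2/(d+1)}\le12L^{-2/(d+1)},$$
so (2) gives the constant $48\sqrt d$.

**General domains.** The case $D=0$ is trivial. Otherwise, use McShane's formula
$$F_a(\mathbf x)=\inf_{\mathbf z\in\mathcal X}\big(f_a(\mathbf z)+\omega(\|\mathbf x-\mathbf z\|_2)\big),\qquad a=1,\dots,v.$$
The mapping $\boldsymbol F$ extends $\boldsymbol f$, because $\omega\ge\omega^{\mathcal X}_{\boldsymbol f}$ and $\omega(0)=0$. Its modulus is at most $\omega$, because $\omega$ is nondecreasing and subadditive. Choose $\mathbf c$ with $\mathcal X\subset\mathbf c+DQ$, and apply the cube case to $\mathbf x\mapsto\boldsymbol F(\mathbf c+D\mathbf x)$. Changing variables back preserves width and depth, and multiplies the $L^p$ norm by $D^{d/p}$. □

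### D.2. A Counterexample on General Compact Sets

Theorem 3.1 of Liu and Chen asserts bounds of the form in Corollary 3.2 with $\omega=\omega^{\mathcal X}_{\boldsymbol f}$ on every compact set. Their Lemma A.3 uses an extension that preserves this modulus, and such an extension need not exist. Both parts of the assertion fail for $d=2$ and $v=1$.

Let $L$ be large and $r=L^{-2/3}$. Let $\mathcal X\subset[0,1]^2$ be the union of $J=\lfloor1/(3r)\rfloor^2$ closed squares of side $r$, placed on a grid of spacing $3r$. If $f$ is constant on each square, then $\omega_f^{\mathcal X}(r)=0$. Since $DL^{-1}\le DL^{-2/3}\le r$, either asserted bound would force zero error. By continuity, the networks would then realize every vector in $\mathbb R^J$ as their values at the centers of the squares.

The permitted networks belong to finitely many architectures, each with $\mathcal O(L)$ parameters, whereas $J$ has order $L^{4/3}$. For each architecture, the values at the centers are a locally Lipschitz function of fewer than $J$ parameters. They therefore form a null set in $\mathbb R^J$, which is a contradiction. □
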